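\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,times,hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ks}{{k^\star}}
\newcommand{\ws}{w^\star}
\newcommand{\St}{\mathrm{St}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{How Far Can the Landscape Be Smoothed? \\ \Large The Sample Complexity of Benign Landscapes for Single Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many samples are needed before \emph{some} training objective for a Gaussian single index model has a benign landscape. Damian, Nichani, Ge and Lee showed that smoothing the loss lowers the sample complexity of online SGD from $d^{\ks-1}$ to $d^{\ks/2}$, so a barrier proved for one loss need not apply to the next. We prove lower bounds that apply to every loss. They hold for models of generative exponent $\ks\ge3$ under a tail condition that covers all balanced binary classification problems. Every objective that sees the inputs only through $w\cdot x_i$ needs $n\gtrsim d^{\ks-1}$ samples to be benign. Smoothing avoids this bound because it also uses the norms $\|x_i\|$. Every objective that reads these norms up to a small noise needs $n\gtrsim d^{\ks/2}$. Explicit objectives attain both thresholds up to logarithmic factors. The bound $d^{\ks/2}$ extends, as a free energy barrier, to networks of any depth with up to about $\sqrt d$ first layer neurons. For noiseless norms we obtain the weaker bound $d^{(\ks+1)/3}$. The proofs use no complexity conjecture and no query model.
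\end{abstract}

\section{Introduction}

A standard way to prove that gradient descent solves a nonconvex statistical problem is to show that the empirical landscape is \emph{benign}: every point with zero gradient and positive semidefinite Hessian is close to the ground truth \cite{ge2016,sun2018,mei2018}. Quantitative forms of this property guarantee that simple local methods succeed from any initialization \cite{jin2017}. Conversely, spurious local minima and free energy barriers are often offered as evidence that a problem is hard \cite{bgj2020,bmmn2019,ros2019,bwz2020}.

Single index models are a central test case. Here the label depends on a Gaussian input $x\in\R^d$ only through $\ws\cdot x$, and the difficulty is governed by the order $\ks$ of the first informative Hermite coefficient. Ben Arous, Gheissari and Jagannath \cite{bgj2021} proved that online SGD on the usual loss needs about $d^{\ks-1}$ samples. Damian, Nichani, Ge and Lee \cite{dngl2023} then showed that this rate is a property of the loss. After averaging the loss over weight perturbations of size $\lambda\in[1,d^{1/4}]$, about $d^{\ks-1}\lambda^{-2\ks+4}$ samples suffice. This equals $d^{\ks/2}$ at $\lambda=d^{1/4}$.

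Their result exposes a weakness of landscape lower bounds: the learner chooses the landscape. If one change of loss improves $d^{\ks-1}$ to $d^{\ks/2}$, another loss, regularizer or architecture might do better still. The evidence against this comes from statistical query and low degree lower bounds \cite{dngl2023,dplb2024}. These do not describe the critical points of an empirical loss, which is evaluated exactly and on the same data at every point.

We prove landscape lower bounds that hold for every choice of objective. The objective can be an arbitrary function of the weights, the labels and the pre-activations of all $n$ samples, and it need not be a sum over samples. Theorem~\ref{thm:neuron} shows that such an objective has a spurious second order stationary point when $n\ll d^{\ks-1}$. If it can also read the input norms up to a small noise, the same is true when $n\ll d^{\ks/2}$. Theorem~\ref{thm:network} gives a free energy barrier for networks of arbitrary depth, down to exponentially small temperatures. Theorem~\ref{thm:benign} constructs benign objectives at both thresholds. As the noise on the norms varies, the threshold follows the whole curve $d^{\ks-1}\lambda^{-2\ks+4}$. In this sense the rates of smoothed SGD are the limit of landscape design.

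The main idea is to compare each point with the other points of one hyperplane through it. The hyperplane lies inside the uninformative region, and the data restricted to it are nearly pure noise. This reduces the problem to a likelihood ratio estimate in which the objective does not appear.

The paper is organized as follows. Section~\ref{sec:setting} defines the model and the class of objectives. Section~\ref{sec:main} states the results, Section~\ref{sec:sketch} explains the proofs, and Section~\ref{sec:discussion} discusses their scope. Complete proofs are in the appendices.

\section{Related Work}

For Gaussian single index models, Damian, Pillaud-Vivien, Lee and Bruna \cite{dplb2024} introduced the generative exponent and identified $d^{\ks/2}$ as the threshold for statistical query and low degree algorithms. Gradient methods reach it by smoothing \cite{dngl2023}, by weight perturbation with label transformations \cite{chen2025}, and by averaging Langevin iterates \cite{wei2026}. Joshi, Koubbi, Misiakiewicz and Srebro \cite{joshi2025} observed that smoothing exploits the norm of the input, and gave statistical query bounds on the running time of methods that discard it. Our separate treatment of the norm follows their observation. Barzilai and Shamir \cite{barzilai2026} prove lower bounds for SGD without statistical queries, and Dudeja and Hsu \cite{dudeja2024} do so for algorithms with bounded memory and a bounded number of passes.

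Critical points of specific losses have been counted with the Kac--Rice formula, both for tensor PCA \cite{bmmn2019,ros2019} and for generalized linear models with $n\asymp d$ \cite{maillard2020,montanari2026,maillard2026}. The work closest to ours is on free energy wells. Ben Arous, Gheissari and Jagannath \cite{bgj2020} established them for tensor PCA, and Ben Arous, Wein and Zadik \cite{bwz2020} for sparse PCA. Bandeira et al.\ \cite{bandeira2022} derived them from the Franz--Parisi criterion in Gaussian additive models. These results concern a given Hamiltonian. We borrow from them the idea of using symmetry under pure noise, and we replace their estimates on the Hamiltonian by the hyperplane comparison. To our knowledge, no earlier landscape lower bound for these models covers arbitrary losses. The same issue arises for planted clique, where a change of energy function and state space \cite{gjx2023} avoids the barrier of Jerrum \cite{jerrum1992}.

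Our benign objective is built from the partial trace estimator \cite{hopkins2016,dplb2024}, whose connection with smoothing was developed in \cite{anandkumar2017,biroli2020,dngl2023}. It also relies on the fact that a strong linear term removes the critical points of a random landscape \cite{fyodorov2014}.

\section{Setting}\label{sec:setting}

\subsection{Data distribution and generative exponent}

Let $\ws$ be uniform on $S^{d-1}$. Given $\ws$, the samples $(x_i,y_i)$, $i\le n$, are i.i.d.\ with $x_i\sim N(0,I_d)$. The law of $y_i$ given $x_i$ depends only on $z_i=\ws\cdot x_i$. The joint law of $(z,y)$ is known and does not depend on $d$. We write $X\in\R^{n\times d}$ for the matrix with rows $x_i$, and $He_k$ for the monic Hermite polynomials.

\begin{definition}[Generative Exponent \cite{dplb2024}]
$\ks$ is the least $k\ge1$ such that $\E[He_k(z)\mid y]$ is not almost surely zero.
\end{definition}

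We assume throughout that $3\le\ks<\infty$. Let $R(z,y)$ denote the density of the law of $(z,y)$ with respect to the product of its marginals.

\begin{assumption}\label{ass:tail}
There are constants $C_1$ and $\kappa\in[0,1)$ such that $R\le C_1$ and $\E[e^{tz}\mid y]\le e^{(1+\kappa)t^2/2}$ for all $t$ and $y$.
\end{assumption}

\begin{example}
Assumption~\ref{ass:tail} holds whenever $R\le2$ (Lemma~\ref{lem:binary}). This includes:
\begin{itemize}
\item Every model with $y\in\{\pm1\}$ and $\E[y]=0$, with or without label noise. Here $R=1+y\sigma(z)$ with $\sigma(z)=\E[y\mid z]$, and $\ks$ is the information exponent of $\sigma$ used in \cite{bgj2021,dngl2023}.
\item Every model with $R\le C_1$, once each label is replaced by an independent one with probability $1-1/C_1$. This does not change $\ks$.
\end{itemize}
\end{example}

The learner may also receive a reading of each input norm,
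\[
s_i=\|x_i\|^2+N_i,\qquad N_i\sim\chi^2_M\ \text{independent}.
\]
The integer $M\ge0$ sets the precision. For $M=0$ the norm is exact. For $M=\gamma^2d$ the norm $\|x_i\|\approx\sqrt d$ is known up to an additive error of order $\gamma$.

\subsection{Objectives}

Let $\St=\{U\in\R^{d\times r}:U^TU=I_r\}$, with the operator norm distance and the Haar probability measure $dU$.

\begin{definition}[Objective]\label{def:objective}
An objective of width $r$ is a function
\[
L(U,a)=\Psi(U,a,XU,y,s),\qquad U\in\St,\quad a\in\mathcal A,
\]
where $\mathcal A$ is a compact metric space and $\Psi$ is measurable and continuous in $a$. The function $\Psi$ may depend on $d$, $n$ and the model, but not on $\ws$ or the data. A \emph{single neuron objective} has $r=1$ and no parameter $a$, and is written $L(w)$. We call $L$ $\Lambda$-Lipschitz if $L(\cdot,a)$ is $\Lambda$-Lipschitz for every $a$.
\end{definition}

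\begin{example}
The following are objectives:
\begin{itemize}
\item Any empirical risk of the form $\frac1n\sum_iF(w\cdot x_i,y_i)$, plus any regularizer.
\item The smoothed empirical loss of \cite{dngl2023}, with $M=0$. Each of its terms is a function of $w\cdot x_i$, $\|x_i\|$ and $y_i$.
\item The training loss of any network with first layer $W\in\R^{d\times r}$ and parameters in a compact set. Write $W=UG$ and let $a$ contain $G\in\R^{r\times r}$ and all later layers. Layers that mix samples, such as batch normalization, are allowed.
\end{itemize}
\end{example}

We measure progress by the overlap $\alpha(U)=\|U^T\ws\|$, the best correlation with $\ws$ in the span of the first layer. A \emph{second order stationary point} of $L(w)$ is a point where the spherical gradient vanishes and the spherical Hessian is positive semidefinite. A single neuron objective is \emph{benign} if all such points have $\alpha\ge1/2$.

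The constants $c,C>0$ depend only on the law of $(z,y)$, and $d$ is assumed larger than such a constant. In particular, no constant depends on the objective.

\section{Main Results}\label{sec:main}

Our lower bounds place a barrier at squared overlap $q$, for any $q$ such that
\begin{equation}\label{eq:q}
\frac{C\log d}{d}\le q\le\frac1{\log^9d}
\qquad\text{and}\qquad
n\le\frac{d\,q^{-(\ks-2)}}{\log^2d}.
\end{equation}

\begin{theorem}[No Objective Is Benign]\label{thm:neuron}
Suppose that Assumption~\ref{ass:tail} and \eqref{eq:q} hold. Let $L$ be a single neuron objective that is $C^2$ in $w$. Suppose that $L$ does not depend on $s$, or that $M\ge q^{-2}$. Then with probability at least $1-e^{-cdq}$, $L$ has a second order stationary point with $\alpha^2\le q$. If $L$ is real analytic in $w$, then with probability at least $1-e^{-cdq}$ it has a local minimum with $\alpha^2<4q$.
\end{theorem}

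No bound on $L$ or its derivatives is assumed. Taking $q=C\log d/d$ rules out every objective that ignores the norms, for $n\le cd^{\ks-1}/\log^{\ks}d$. Taking $M=\gamma^2d$ and $q=M^{-1/2}$ rules out every objective that reads the norms with noise $\gamma$, for $n\le\gamma^{\ks-2}d^{\ks/2}/\log^2d$.

For networks we state the obstruction as a free energy barrier. Fix a probability measure $\pi$ on $\mathcal A$ and let $\pi_\beta\propto e^{-\beta L(U,a)}\,dU\,\pi(da)$ be the Gibbs measure. Set
\begin{equation}\label{eq:m}
m=\begin{cases}1&\text{if $L$ does not depend on $s$, or if $M\ge q^{-2}$},\\ 1+\lceil q^{-2}\rceil&\text{otherwise.}\end{cases}
\end{equation}

\begin{theorem}[Every Narrow Network Has a Barrier]\label{thm:network}
Suppose that Assumption~\ref{ass:tail} and \eqref{eq:q} hold. Let $L$ be an objective of width $r$, and let $\beta,\Lambda>0$ satisfy $dq\ge Cmr\log(d+d\beta\Lambda)$. Then outside an event of probability $e^{-cdq}$, if $L$ is $\Lambda$-Lipschitz then
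\[
\pi_\beta(q\le\alpha^2\le4q)\le e^{-cdq}\,\pi_\beta(\alpha^2<q).
\]
\end{theorem}

Consider any Markov chain that preserves $\pi_\beta$ and moves $U$ by at most $\sqrt q$ per step, started from $\pi_\beta(\cdot\mid\alpha^2<q)$. It can only leave this region through the set $\{q\le\alpha^2\le4q\}$. By a union bound it leaves within $T$ steps with probability at most $Te^{-cdq}$.

Since $\beta\Lambda$ enters only through its logarithm, the theorem also describes the loss itself.

\begin{corollary}\label{cor:plateau}
Suppose that Assumption~\ref{ass:tail} and \eqref{eq:q} hold. Let $L$ be an objective of width $r$ with $dq\ge Cmr\log d$, and let $\Lambda>0$. Then outside an event of probability $e^{-cdq}$, if $L$ is $\Lambda$-Lipschitz then
\[
\min_{\alpha^2\le q}L\ \le\ \min_{\alpha^2\le3q}L+\Lambda e^{-cdq/(mr)}.
\]
\end{corollary}

Thus some uninformative point cannot be improved by more than $\Lambda e^{-cdq/(mr)}$ by moving $U$ a distance $\sqrt q/2$, even if all other parameters are then optimized globally. For $M=d$ and $n\le d^{\ks/2}/\log^2d$, the possible gain is $\Lambda e^{-c\sqrt d/r}$.

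We complement these results with matching constructions.

\begin{theorem}[Benign Objectives]\label{thm:benign}
Suppose that Assumption~\ref{ass:tail} holds and $n\le d^{\ks}$. In each case below there is an explicit, real analytic, single neuron objective all of whose second order stationary points satisfy $\alpha^2\ge1-Cd\log^4d/n$.
\begin{itemize}
\item[(a)] If $0\le M\le d^2$ and $n\ge d(d+M)^{\ks/2-1}\log^Cd$, this holds with probability $1-o(1)$.
\item[(b)] If $n\ge d^{\ks-1}\log^Cd$, this holds with probability at least $1/2-o(1)$ for an objective that does not depend on $s$.
\end{itemize}
\end{theorem}

The table collects the resulting thresholds for $r=1$, up to logarithmic factors.
\begin{center}
\begin{tabular}{lll}
\toprule
Access to the norms & Barrier for every objective below & Benign objective above\\
\midrule
None & $d^{\ks-1}$ & $d^{\ks-1}$\\
$M=d^2/\lambda^4$, $1\le\lambda\le d^{1/4}$ & $d^{\ks-1}\lambda^{-2\ks+4}$ & $d^{\ks-1}\lambda^{-2\ks+4}$\\
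$M=d/\mathrm{polylog}(d)$ & $d^{\ks/2}$ & $d^{\ks/2}$\\
Exact ($M=0$) & $d^{(\ks+1)/3}$ & $d^{\ks/2}$\\
\bottomrule
\end{tabular}
\end{center}
The second row is the rate of smoothed SGD in \cite{dngl2023}. The barrier in the third row persists for all widths $r\le\sqrt d/\mathrm{polylog}(d)$. The last row follows from Theorem~\ref{thm:network} with $q\approx d^{-1/3}$.

\section{Proof Sketch}\label{sec:sketch}

We describe the argument for a single neuron and ignore logarithms. Let $f=e^{-\beta L}$.

\subsection{The Barrier Under Pure Noise}

If the labels were independent of the inputs, $f$ would be independent of $\ws$. The expected Gibbs mass at overlap $\alpha$ would then be the volume of that latitude, about $e^{-d\alpha^2/2}$, for every objective and every temperature.

We would like to transfer this to the true model by a change of measure. The value $f(w)$ depends only on $Xw$, $y$ and $s$, which are close to pure noise when $\alpha$ is small. The difficulty is the normalizing constant. It depends on all of $X$, and for $n\gg d$ the full dataset is far from pure noise.

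\subsection{Comparing With a Tangent Hyperplane}

Write $\ws=\alpha w+\sqrt{1-\alpha^2}\,\nu$ with $\nu\perp w$. We replace the normalizing constant by the average $Z(\nu)$ of $f$ over the unit vectors orthogonal to $\nu$. This choice has three properties.
\begin{itemize}
\item All these vectors have overlap at most $\alpha$. Only one dimension has been removed, so $Z(\nu)$ exceeds the mass of the uninformative region by at most a factor polynomial in $d\beta\Lambda$.
\item Under pure noise $\E[f(w)/Z(\nu)]=1$, because $w$ is a uniform point of this hyperplane.
\item The ratio $f(w)/Z(\nu)$ does not involve the column $X\nu$, which carries almost all of the signal, except through the norms.
\end{itemize}
The relative mass at overlap $\alpha$ is therefore at most about $e^{K-d\alpha^2/2}$, where $K$ bounds the log likelihood ratio of the data restricted to any such hyperplane.

\subsection{Computing the Rate}

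On the hyperplane, $z_i$ is visible in two ways. It has correlation $\alpha$ with $w\cdot x_i$, and $z_i^2$ has correlation about $M^{-1/2}$ with the unexplained part of $s_i$. The first $\ks-1$ conditional moments of $z_i$ are Gaussian. Hence each sample changes the likelihood ratio by about $q^{\ks/2}$, where $q=\alpha^2\ge M^{-1/2}$. Maximizing over $w$ gives $K\approx\sqrt{nd}\,q^{\ks/2}$, so there is a barrier when
\[
\sqrt{nd}\,q^{\ks/2}\ll dq\iff n\ll d\,q^{-(\ks-2)}.
\]
There is one more contribution. The vector $w$ can align with about $dq$ individual inputs and gain a constant from each. Assumption~\ref{ass:tail} limits this gain to $\kappa d\alpha^2/2$, which is less than the entropy cost $d\alpha^2/2$.

\subsection{How Smoothing Removes the Spurious Minima}

The smoothed loss of \cite{dngl2023} interpolates between the partial trace, which is linear or quadratic in $w$, and the original loss. We keep only these two terms. We weight them so that the first dominates the noise in the second, which then cannot create local minima of its own. For odd $\ks$, the partial trace pulls $w$ to an overlap of about $d^{-1/4}$. When $n\gg d^{\ks/2}$, the signal in the second term takes over from there.

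\section{Discussion}\label{sec:discussion}

\subsection{Landscapes and Algorithms}

Our results rule out global landscape guarantees and fast mixing from a worst case start. They do not show that a randomly initialized method gets trapped. They also do not constrain estimators formed from a whole trajectory. For example, averaged Langevin iterates can recover $\ws$ while the iterates themselves stay near the equator \cite{wei2026,das2026}.

For networks, distances are measured in the coordinates $W=UG$. When $W$ has rank $r$, all nearby matrices are reached by small changes of $U$ and $G$. At a rank deficient $W$, a small perturbation can change the span a great deal, and Corollary~\ref{cor:plateau} does not cover such moves.

\subsection{Exact Norms and Heavier Tails}

Two gaps remain. First, exact norms together with the data on a hyperplane reveal $|\nu\cdot x_i|$. We then have to remove $m$ dimensions instead of one, which is why we only reach $d^{(\ks+1)/3}$. We expect the threshold to be $d^{\ks/2}$ in this case too, but have not proved it. Second, we do not know whether Assumption~\ref{ass:tail} can be removed.

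\appendix

\section{Background and Notation}

We write $k=\ks$ and let $\varphi$ be the standard Gaussian density. For a subspace $E$, let $P_E$ be the orthogonal projection onto $E$ and let $\St(E)$ be the set of frames with columns in $E$. The density of $z$ given $y$ is $R(\cdot,y)\varphi$. After discarding a null set of labels, the definition of $k$ and Assumption~\ref{ass:tail} give
\begin{equation}\label{eq:R}
\int(R(z,y)-1)\,z^j\varphi(z)\,dz=0\quad(0\le j<k),\qquad \int R(t+z,y)\varphi(z)\,dz\le e^{\kappa t^2/2}.
\end{equation}
Besides the scalar and matrix Bernstein inequalities \cite{vershynin2018}, we use three standard facts.
\begin{itemize}
\item[(F1)] A $j\times d$ standard Gaussian matrix has norm at most $\sqrt d+\sqrt j+u$ with probability at least $1-e^{-u^2/2}$ \cite{davidson2001}.
\item[(F2)] One coordinate of a uniform point on the sphere of radius $\sqrt j$ in $\R^j$ is within $O(1/j)$ of $N(0,1)$ in total variation \cite{diaconis1987}.
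\item[(F3)] A real analytic function on a compact analytic manifold has finitely many critical values \cite{soucek1972}.
\end{itemize}

\section{Proofs of the Lower Bounds}

\subsection{Additional Notation}

If $L$ does not depend on $s$, we may take $M=\lceil q^{-2}\rceil$. Thus in every case of \eqref{eq:m},
\[
M':=M+m-1\ge q^{-2}.
\]
By \eqref{eq:q} we have $n\le d^{k-1}$. Let $\P_0$ be the \emph{null law}, under which the labels keep their marginal law but are independent of everything else. Given $\ws$, one sample has density $R(z_i,y_i)$ with respect to the null law.

Fix $\ws$ and a subspace $H_0\perp\ws$ of dimension $m-1$. Let
\[
\mathcal P=\{p\perp H_0:\ p\cdot\ws=\|p\|^2\le4q\}.
\]
For $p\in\mathcal P$, the unit vector $\nu=(\ws-p)/\sqrt{1-\|p\|^2}$ is orthogonal to $p$ and to $H_0$. Put $H=H_0\oplus\mathrm{span}(\nu)$. The \emph{data outside $H$} are $(P_{H^\perp}x_i,y_i,s_i)_{i\le n}$. They determine
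\[
t_i=p\cdot x_i,\qquad
b_i^2=\frac{(1-\|p\|^2)(s_i-\|P_{H^\perp}x_i\|^2)}{M'}=\frac{(z_i-t_i)^2+(1-\|p\|^2)N_i'}{M'},
\]
where $b_i\ge0$ and $N_i'=N_i+\|P_{H_0}x_i\|^2\sim\chi^2_{M'}$.

Let $\xi$ be one coordinate of a uniform point on the sphere of radius $\sqrt{M'}$ in $\R^{M'+1}$. Its density is $\varrho(u)\propto(1-u^2/M')_+^{M'/2-1}$. By rotation invariance of the Gaussian, under $\P_0$ the law of $z_i$ given the data outside $H$ is that of $t_i+b_i\xi$. The likelihood ratio of the data outside $H$ is therefore $\prod_i\ell_i(p)$, where
\[
\ell_i(p)=\ell(t_i,b_i,y_i),\qquad\ell(t,b,y)=\E_\xi R(t+b\xi,y)\in[0,C_1].
\]

\subsection{Computing the Likelihood Ratio}

\begin{lemma}\label{lem:point}
Let $\omega=|b^2-1|+(M')^{-1/2}$ and $\eta=\sqrt{t^2+\omega}$. For every $y$:
\begin{itemize}
\item[(a)] $|\ell(t,b,y)-1|\le C\eta^k$;
\item[(b)] $\ell(\cdot,\cdot,y)$ is $C$-Lipschitz on $\{b\ge1/2\}$;
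\item[(c)] $\ell(t,b,y)\le e^{\kappa t^2/2}+C\omega$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Since $\ell\le C_1$, we may assume that $\eta$ is below a small constant. We have $|t|\le\eta$, $|b^2-1|\le\eta^2$ and $M'\ge\eta^{-4}$. Write the density of $t+b\xi$ as $h\varphi$. On its support,
\[
h(z)=h_0\exp\Big(\frac{z^2}2+\Big(\frac{M'}2-1\Big)\log\Big(1-\frac{(z-t)^2}{b^2M'}\Big)\Big).
\]
For complex $z$ with $|z|\le2/\eta$ we have $|z-t|^2/(b^2M')\le C\eta^2\le1/2$. So the exponent is analytic on this disc, where it equals
\[
\frac{z^2}2-\frac{(z-t)^2}{2b^2}+O\Big(\eta^2+\frac{\eta^{-4}}{M'}\Big)=O(1).
\]
Since $\int_{-1}^1h\varphi\le1$, it follows that $h_0\le C$. Let $h_{<k}$ be the Taylor polynomial of $h$ at zero of degree $k-1$. By Cauchy's estimates its coefficients are bounded, and $|h-h_{<k}|\le C(\eta|z|)^k$ for $|z|\le1/\eta$. By \eqref{eq:R},
\begin{align*}
|\ell-1|&=\Big|\int(R-1)(h-h_{<k})\varphi\Big|\\
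&\le C\eta^k+C\,\P(|t+b\xi|>1/\eta)+C\int_{|z|>1/\eta}|h_{<k}|\varphi.
\end{align*}
The last two terms are $O(\eta^k)$ by Markov's inequality.

(b) The density $\varrho$ is symmetric, unimodal and bounded by a constant. Hence $\int|\varrho'|\le C$ and $\int|u\varrho'(u)|\,du=1$. The derivatives of $b^{-1}\varrho((z-t)/b)$ in $t$ and $b$ thus have $L^1$ norm at most $C/b$. Now use $R\le C_1$.

(c) If $b<1/2$ then $\omega\ge3/4$ and the claim is trivial. Otherwise use (b) to replace $b$ by $\sqrt{1+1/M'}$, and apply (F2) and \eqref{eq:R}.
\end{proof}

\subsection{Concentrating the Likelihood Ratio}

Let $\epsilon=(1-\kappa)/8$ and
\[
K(\alpha)=\frac\kappa2d\alpha^2+2\epsilon dq.
\]

\begin{lemma}\label{lem:uniform}
Fix $\ws$ and $H_0$. Let $\mathcal E(\ws,H_0)$ be the event that $\sum_i\log\ell_i(p)\le K(\|p\|)$ for all $p\in\mathcal P$. Under the true model, $\P[\mathcal E(\ws,H_0)]\ge1-e^{-dq}$.
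\end{lemma}
\begin{proof}
Let $\delta=\log^{-3}d$, so that $q\le\delta^3$. Define $\log_*u=\log u$ for $u\ge1$ and $\log_*u=u-1$ for $u\le1$. This function is increasing and $1$-Lipschitz, and $\log u\le\log_*u\le u-1$. We bound $\sum_i\log_*\ell_i(p)$. Define $\omega_i$ and $\eta_i$ as in Lemma~\ref{lem:point}. Then
\begin{equation}\label{eq:omega}
\omega_i\le5q+|N_i'/M'-1|+2(z_i^2+t_i^2)/M'.
\end{equation}
Call $i$ \emph{regular} if $|N_i'/M'-1|+z_i^2/M'\le\delta^2$. This does not depend on $p$. Call a regular sample \emph{large} if $t_i^2>\delta$ and \emph{small} otherwise.

\emph{Irregular samples.} A sample is irregular with probability at most $4e^{-c\delta^4M'}\le4e^{-c\log^6d}$. By a union bound over subsets, there are at most $dq/\log d$ irregular samples, except with probability $e^{-2dq}$. Each contributes at most $\log C_1$, so together they contribute $o(dq)$.

\emph{Large samples.} Let $j=\lceil10dq/\delta\rceil$, and note that $j\log(nd)=o(d)$. Apply (F1) with $u^2=4j\log(nd)$ and take a union bound. Except with probability $e^{-2dq}$, every submatrix of $X$ with at most $j$ rows has squared norm at most $(1+o(1))d$. On this event no $p$ has $j$ large samples, since that would give $10dq\le j\delta\le(4+o(1))dq$. Therefore $\sum_{\text{large}}t_i^2\le(1+o(1))d\|p\|^2$. For a large sample, \eqref{eq:omega} gives $\omega_i\le C\delta t_i^2$. By Lemma~\ref{lem:point}(c), for all $p\in\mathcal P$,
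\[
\sum_{\text{large}}\log_*\ell_i(p)\le\Big(\frac\kappa2+C\delta\Big)\sum_{\text{large}}t_i^2\le\frac\kappa2d\|p\|^2+o(dq).
\]

\emph{Small samples.} Fix $p$ and let $Y_i=(\ell_i(p)-1)\1\{i\text{ is small}\}$. By \eqref{eq:omega} and $M'\ge q^{-2}$, the variable $\eta_i^2/q$ has subexponential norm $O(1)$. Its law is the same under $\P$ and $\P_0$. By Lemma~\ref{lem:point}(a),
\[
\E[\ell_i-1]=\E_0[(\ell_i-1)^2]\le Cq^k.
\]
Since $\delta\ge q^{1/3}$, a sample fails to be small with probability at most $Ce^{-cq^{-2/3}}\le Cq^k$. Hence $\E Y_i\le Cq^k$.

Let $\theta=A\log d/q$ for a large constant $A$. A small sample has $\eta_i^2\le C\delta$. As $k\ge3$, this gives $\theta|Y_i|\le C\theta\sqrt\delta\,\eta_i^2=o(1)\,\eta_i^2/q$. Thus
\[
\E e^{\theta Y_i}\le1+\theta\,\E Y_i+\theta^2\,\E[Y_i^2e^{\theta|Y_i|}]\le1+C\theta^2q^k.
\]
By Chernoff's bound and \eqref{eq:q},
\[
\P\Big[\sum_iY_i>\epsilon dq\Big]\le\exp(-\epsilon Ad\log d+CA^2d).
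\]
Take a $d^{-k-1}$-net of $\mathcal P$ of size $e^{Cd\log d}$. For $A$ large enough, $\sum_iY_i\le\epsilon dq$ at every point of the net, except with probability $e^{-d}$.

\emph{Leaving the net.} Except with probability $e^{-d}$, all $\|x_i\|\le d$. For a regular sample we then have $b_i\ge1/2$, and $(t_i,b_i)$ is $Cd$-Lipschitz in $p$. By Lemma~\ref{lem:point}(b), moving $p$ to the nearest net point changes the sum over regular samples by at most $Cnd^{-k}=o(1)$. Adding the three contributions proves the lemma.
\end{proof}

\subsection{The Subspace Comparison}

For $\alpha\le2\sqrt q$, let $\P_\alpha$ be the following law. Draw a Haar frame $U$ and a uniform $m$-dimensional subspace $H$ orthogonal to its columns. Draw uniform unit vectors $\nu\in H$ and $u\in\R^r$. Set
\[
\ws=\alpha Uu+\sqrt{1-\alpha^2}\,\nu,\qquad H_0=H\cap\nu^\perp,
\]
and draw the data from the model with this $\ws$. By rotation invariance, $\ws$ is uniform, and given $\ws$ the frame $U$ is Haar conditioned on $\alpha(U)=\alpha$. Given $\ws$, the data are independent of $(U,H)$. The vector $p=\alpha Uu$ lies in $\mathcal P$, and its associated subspace is $H$.

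\begin{lemma}\label{lem:compare}
Let $f(U)$ be a positive measurable function of $(U,XU,y,s)$, and let $Z(H)$ be the Haar average of $f$ over $\St(H^\perp)$. Then
\[
\E_\alpha\Big[\1_{\mathcal E(\ws,H_0)}\frac{f(U)}{Z(H)}\Big]\le e^{K(\alpha)}.
\]
\end{lemma}
\begin{proof}
Replace the indicator by the larger indicator of $\{\prod_i\ell_i(p)\le e^{K(\alpha)}\}$ and condition on $(U,H,\ws)$. The integrand is now a function of the data outside $H$, whose likelihood ratio is $\prod_i\ell_i(p)$. So the expectation is at most $e^{K(\alpha)}\E_0[f(U)/Z(H)]$. Under the null law the data are independent of $(U,H)$, and given $H$ the frame $U$ is Haar on $\St(H^\perp)$. Hence $\E_0[f(U)/Z(H)]\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:neuron}}

Here $r=m=1$ and $H_0=\{0\}$. Fix $\alpha\in[\sqrt q,2\sqrt q]$ and consider the band $B=\{w\in S^{d-1}:|w\cdot\ws|\le\alpha\}$. For $w\in\partial B$ let $T_w=S^{d-1}\cap\nu^\perp$, where $\nu$ is the direction of $P_{w^\perp}\ws$. The great sphere $T_w$ lies in $B$. It meets $\partial B$ only at $\pm w$, where the two are tangent. Using $(d-2)$-dimensional surface measure, define
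\[
I_\beta=\int_{\partial B}\frac{e^{-\beta L(w)}}{\int_{T_w}e^{-\beta L}}\,dw.
\]
The area of $\partial B$ is $2(1-\alpha^2)^{(d-2)/2}$ times that of $T_w$. Lemma~\ref{lem:compare} therefore gives, for every $\beta$,
\begin{equation}\label{eq:I}
\E[\1_{\mathcal E}I_\beta]\le2(1-\alpha^2)^{(d-2)/2}e^{K(\alpha)}\le e^{-cdq}.
\end{equation}

Let $\mathcal N_\alpha$ be the event that no minimizer of $L$ over $B$ is a critical point of $L$. We claim that $\liminf_{\beta\to\infty}I_\beta\ge1$ on $\mathcal N_\alpha$.

Fix an outcome in $\mathcal N_\alpha$ and let $L_*(\alpha)=\min_BL$. Every minimizer lies on $\partial B$, and there the outward derivative along the meridian is strictly negative. As $\delta\downarrow0$, the sets $B_\delta=\{w\in B:L(w)\le L_*(\alpha)+\delta\}$ shrink to the compact set of minimizers. Let $\Pi$ move a point along its meridian to the nearer component of $\partial B$. Since $\nabla L$ is continuous, $L\circ\Pi\le L$ on $B_\delta$ for small $\delta$.

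Each meridian meets $T_w$ once, so $\Pi$ is injective on $T_w\cap B_\delta$. This set lies within distance $o_\delta(1)$ of the tangency points $\pm w$, where the Jacobian of $\Pi|_{T_w}$ is $1$. Hence, uniformly in $w\in\partial B$,
\[
\int_{T_w}e^{-\beta L}\le(1+o_\delta(1))\int_{\partial B}e^{-\beta L}+|S^{d-2}|\,e^{-\beta(L_*(\alpha)+\delta)}.
\]
Since $\min_{\partial B}L=L_*(\alpha)$, the last term is negligible compared with the first as $\beta\to\infty$. Letting $\beta\to\infty$ and then $\delta\to0$ proves the claim.

Fatou's lemma, \eqref{eq:I} and Lemma~\ref{lem:uniform} now give $\P[\mathcal N_\alpha]\le e^{-cdq}$, after decreasing $c$. Take $\alpha=\sqrt q$. Outside $\mathcal N_\alpha$, some minimizer over $B$ is a critical point. Its Hessian is nonnegative on the directions that point into $B$. These include an open half-space, so the Hessian is positive semidefinite. This proves the first statement.

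Finally, suppose that $L$ is analytic and has no local minimum with overlap below $2\sqrt q$. For each $\alpha<2\sqrt q$, all minimizers over $B$ then lie on $\partial B$. So $L_*$ is strictly decreasing on $(\sqrt q,2\sqrt q)$. By (F3), $L_*(\alpha)$ is a critical value for only finitely many $\alpha$ in this interval, and $\mathcal N_\alpha$ holds for all the others. Averaging the bound on $\P[\mathcal N_\alpha]$ over $\alpha$ shows that this has probability at most $e^{-cdq}$. \qed

\subsection{Proofs of Theorem~\ref{thm:network} and Corollary~\ref{cor:plateau}}

Both results follow from the next lemma.

\begin{lemma}\label{lem:barrier}
Let $f$ be as in Lemma~\ref{lem:compare}, and write $Z_J=\int\1\{\alpha(U)^2\in J\}f(U)\,dU$. Let $\mathcal G$ be an event on which $\log f$ is $\Lambda'$-Lipschitz, and set $\iota=\log(d+d\Lambda')$. If $dq\ge Cmr\iota$, then
\[
\P\big[\mathcal G\text{ and }Z_{[q,4q]}>e^{-cdq}Z_{[0,q)}\big]\le e^{-cdq}.
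\]
\end{lemma}
\begin{proof}
Draw $\alpha$ with the law of the overlap of a Haar frame. When $\alpha\le2\sqrt q$, draw the remaining variables from $\P_\alpha$. On this event $U$ is distributed as a Haar frame independent of $\ws$ and the data. Let $\1_q$ be the indicator of $\{q\le\alpha^2\le4q\}$. Then
\begin{equation}\label{eq:ratio}
\E\Big[\1_{\mathcal G}\frac{Z_{[q,4q]}}{Z_{[0,4q]}}\Big]=\E\Big[\1_{\mathcal G}\1_q\frac{f(U)}{Z_{[0,4q]}}\Big].
\end{equation}
We split the right side according to whether $\mathcal E=\mathcal E(\ws,H_0)$ holds.

\emph{The part on $\mathcal E$.} Apply Lemma~\ref{lem:thicken} $m-1$ times to pass from $H^\perp$ to $\nu^\perp$. Apply it once more with the cap $\mathcal C=\{\nu':\nu'\cdot\ws\ge\sqrt{1-4q}\}$, which contains $\nu$. A frame orthogonal to a point of $\mathcal C$ has $\alpha^2\le4q$. Thus $Z(H)\le e^{2mr\iota}Z_{[0,4q]}$ on $\mathcal G$. By Lemmas~\ref{lem:compare} and~\ref{lem:beta}, this part is at most
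\[
e^{2mr\iota}\,\E[\1_qe^{K(\alpha)}]\le e^{2mr\iota-2\epsilon dq}\,\E e^{d\alpha^2/2}\le e^{3mr\iota-2\epsilon dq}.
\]

\emph{The part off $\mathcal E$.} Let $v=U^T\ws$ and write $U=V(I-vv^T)^{1/2}+\ws v^T$ with $V\in\St((\ws)^\perp)$. The vector $v$ is independent of $\ws$, $H_0$ and the data. Given all of these and $v$, the frame $V$ is Haar on $\St((\ws)^\perp\cap H_0^\perp)$. On $\mathcal G$, $\log f$ is $\Lambda'$-Lipschitz in $V$. Applying Lemma~\ref{lem:thicken} $m-1$ times inside $(\ws)^\perp$ gives
\[
\E[\1_qf(U)\mid\ws,H_0,\text{data}]\le e^{2mr\iota}Z_{[q,4q]}.
\]
By Lemma~\ref{lem:uniform}, this part is at most $e^{2mr\iota-dq}$.

For $C$ large enough, \eqref{eq:ratio} is therefore at most $e^{-\epsilon dq}$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
Apply Lemma~\ref{lem:barrier} to $f(U)=\int e^{-\beta L(U,a)}\pi(da)$ with $\Lambda'=\beta\Lambda$.
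\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plateau}]
Let $f=\exp(-\beta\min_aL)$ and $\Lambda'=\beta\Lambda$. Choose $\beta$ so that the condition of Lemma~\ref{lem:barrier} is an equality. If the constant in the corollary is large enough, then $\iota\ge10\log d$. Put $\delta=1/(\beta\Lambda)\le2de^{-\iota}\le\sqrt q/5$.

The ball of radius $\delta$ around a minimizer over $\{\alpha^2\le3q\}$ lies in $\{\alpha^2\le4q\}$. Its Haar measure is at least $(\delta/3)^{dr}$, since $\St$ can be covered by $(3/\delta)^{dr}$ such balls. When $L$ is $\Lambda$-Lipschitz, outside the exceptional event of Lemma~\ref{lem:barrier} we get
\[
(\delta/3)^{dr}\exp\Big(-1-\beta\min_{\alpha^2\le3q}L\Big)\le Z_{[0,4q]}\le2Z_{[0,q)}\le2\exp\Big(-\beta\min_{\alpha^2\le q}L\Big).
\]
The two minima therefore differ by at most $3dr\iota/\beta\le6d^3e^{-\iota}\Lambda\le e^{-\iota/2}\Lambda$.
\end{proof}

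\section{Proof of Theorem~\ref{thm:benign}}

In this appendix $\alpha=w\cdot\ws$ is the signed overlap.

\subsection{The Objectives}

Let $\mathcal T(y)=\E[He_k(z)\mid y]$ and $g(z)=\E[\mathcal T(y)\mid z]$. Both are bounded because $R\le C_1$. The coefficients $g_j=\E[g(z)He_j(z)]$ vanish for $j<k$, and $g_k=\E[\mathcal T(y)^2]>0$. Let $\bar g(z)=\frac12(g(z)+(-1)^kg(-z))$ and
\[
\psi(u)=\int\bar g\Big(\frac{u+\sqrt3\,z}2\Big)\varphi(z)\,dz.
\]
The function $\psi$ is real analytic and each of its derivatives is bounded. By the Hermite expansion, for unit vectors $w$,
\[
\E[\mathcal T(y)\psi(w\cdot x)]=\phi(\alpha):=\sum_{j\ge k,\ j\equiv k\ (\mathrm{mod}\ 2)}\frac{g_j^2}{j!}\Big(\frac\alpha2\Big)^j.
\]

Let $\hat\E_1$ and $\hat\E_2$ denote averages over the two halves of the sample. Set
\[
\hat G(w)=\hat\E_2[\mathcal T(y)\psi(w\cdot x)],\qquad\rho=\frac{\sqrt{n/d}}{\log^2d},\qquad D=d+M,\qquad l=\Big\lfloor\frac{k-1}2\Big\rfloor.
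\]
The partial trace vector and matrix are
\[
\hat e=\hat\E_1[\mathcal T(y)(s-D)^lx],\qquad\hat A=g_k^{-1}\hat\E_1[\mathcal T(y)(s-D)^lxx^T].
\]
The number $\varsigma=(\E\|\hat e\|^2)^{1/2}$ is deterministic and does not depend on $\ws$. We use
\[
L(w)=-\rho\,\hat G(w)-\begin{cases}\hat e\cdot w/\varsigma&\text{in part (a), $k$ odd},\\ \frac12w^T\hat Aw&\text{in part (a), $k$ even},\\ e_1\cdot w&\text{in part (b)},\end{cases}
\]
where $e_1$ is the first standard basis vector. Each of these is an analytic objective in the sense of Definition~\ref{def:objective}. We must show that all second order stationary points satisfy $1-\alpha^2\le C/\rho^2$.

Condition on $\ws$ and let $\Xi=\rho(\hat G-\E\hat G)$, viewed as a function on $\R^d$. For fixed $w$ and a fixed unit direction, the summands in the first two directional derivatives of $\hat G$ have subexponential norm $O(1)$. When all $\|x_i\|\le d$, these derivatives are $Cd^3$-Lipschitz. Bernstein's inequality and a net of size $e^{Cd\log d}$ show that, with probability $1-o(1)$,
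\begin{equation}\label{eq:Xi}
\sup_{\|w\|\le1}\big(\|\nabla\Xi(w)\|+\|\nabla^2\Xi(w)\|\big)\le C\rho\sqrt{\frac{d\log d}n}=o(1).
\end{equation}
Derivatives in this appendix are Euclidean.

\subsection{The Quadratic Case}

Let $k$ be even, so $2l=k-2$. The variable $\mathcal T(y)$ is orthogonal to polynomials in $z$ of degree below $k$. Only the monomial $z^k$ survives, so $\E\hat A=\ws(\ws)^T$.

Truncate to the event $\{|s-D|\le\sqrt D\log d,\ \|x\|^2\le2d\}$. With probability $1-o(1)$ this changes no sample, and it changes the mean by $o(1)$. The truncated summands have norm at most $CdD^{l/2}\log^ld$ and matrix variance at most $CdD^l\log^{2l}d$. Since $n\ge dD^l\log^Cd$, the matrix Bernstein inequality gives $\|\hat A-\ws(\ws)^T\|=o(1)$ with probability $1-o(1)$.

On the sphere we therefore have $-L=\Phi(\alpha)+\Xi'(w)$, where $\Phi(\alpha)=\alpha^2/2+\rho\phi(\alpha)$ and the first two derivatives of $\Xi'$ are $o(1)$. Note that $\Phi''\ge1$. At a critical point, $\Phi'(\alpha)\ws+\nabla\Xi'(w)=\mu w$ for some $\mu$, so
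\[
|\Phi'(\alpha)|\sqrt{1-\alpha^2}=o(1).
\]
If $\alpha^2\le1/2$, this gives $\mu=o(1)$. The second order condition in the direction $P_{w^\perp}\ws$ reads $\Phi''(\alpha)(1-\alpha^2)\le\mu+o(1)$, which then fails. So $\alpha^2>1/2$ at every second order stationary point. Hence $|\Phi'(\alpha)|\ge c\rho$ and $1-\alpha^2\le C/\rho^2$.

\subsection{The Linear Cases}

\begin{lemma}\label{lem:anchor}
Let $e\in\R^d$ be independent of the second half of the sample given $\ws$, and let $\alpha_0=e\cdot\ws$. Consider the conditions
\[
\|e\|\in[0.95,1.05],\qquad\alpha_0\ge\frac1{\sqrt d\log d},\qquad\rho\alpha_0^{k-2}\ge\log d,\qquad\alpha_0\le\frac12\ \text{if $k$ is even}.
\]
Outside an event of probability $o(1)$, they imply that every second order stationary point of $-e\cdot w-\rho\hat G(w)$ satisfies $1-\alpha^2\le C/\rho^2$.
\end{lemma}
\begin{proof}
We work on the event \eqref{eq:Xi}. Let $w$ be such a point and let $\tau=\rho\phi'(\alpha)$. For some $\mu$,
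\begin{equation}\label{eq:kkt}
e+\tau\ws+\nabla\Xi(w)=\mu w.
\end{equation}
Let $P$ be the projection orthogonal to $\ws$. Applying $P$ gives $|\mu|\sqrt{1-\alpha^2}\le1.1$. If $|\alpha|>1/2$, then $|\tau|\ge c\rho$, so $|\mu|\ge c\rho/2$ and we are done. Suppose instead that $|\alpha|\le1/2$, so that $|\mu|\le2$.

If $\alpha_0\le1/2$, then $|\mu|\ge\|Pe\|-o(1)\ge0.7$. If $\alpha_0>1/2$, then $k$ is odd, so $\tau\ge0$ and $|\mu|\ge0.4$. The second order condition in a direction orthogonal to $w$ and $\ws$ gives $\mu\ge-o(1)$. Hence $\mu>0$.

We claim that
\begin{equation}\label{eq:drift}
\mu\alpha=\alpha_0+\tau+o(\alpha_0+|\tau|).
\end{equation}
For $\alpha_0>1/2$ this follows from \eqref{eq:Xi} and \eqref{eq:kkt}. Otherwise, consider the map
\[
u\mapsto\frac{P(e+\nabla\Xi(u))}{\|P(e+\nabla\Xi(u))\|}
\]
on the unit sphere of $(\ws)^\perp$. It depends only on $e$ and the pairs $(Px_i,y_i)$ in the second half. Let $u_0$ be its fixed point if it is a contraction, and any fixed unit vector in $(\ws)^\perp$ otherwise. On \eqref{eq:Xi} it is a contraction. Since $\E[z\mid y]=0$ and $\E[z^2\mid y]=1$, the variable
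\[
\zeta=\ws\cdot\nabla\Xi(u_0)=\rho\,\hat\E_2[\mathcal T(y)\psi'(u_0\cdot x)z]
\]
has conditional mean zero and variance at most $C\rho^2/n=C/(d\log^4d)$. So $\zeta=o(\alpha_0)$ with probability $1-o(1)$.

Compare \eqref{eq:kkt} with the fixed point equation. As $\mu\ge0.7$, normalizing increases the distance between the two vectors by a factor of at most $3$. Thus
\[
\|w-u_0\|\le3\big(\alpha_0+|\tau|+|\zeta|+o(1)\|w-u_0\|\big).
\]
It follows that $\|w-u_0\|\le C(\alpha_0+|\tau|)$. Since $|\ws\cdot\nabla\Xi(w)|\le|\zeta|+o(1)\|w-u_0\|$, this proves \eqref{eq:drift}.

If $\tau\ge0$, then \eqref{eq:drift} gives $\alpha\ge(\alpha_0+\tau)/3$. Therefore
\[
\tau\ge c\rho\alpha^{k-1}\ge c3^{1-k}\rho\alpha_0^{k-2}(\alpha_0+\tau)>\tau,
\]
a contradiction.

If $\tau<0$, then $k$ is even and $\alpha<0$, so \eqref{eq:drift} gives $|\tau|\ge\alpha_0/2$. The second order condition in the direction $P_{w^\perp}\ws$ gives $\rho\phi''(\alpha)\le3$. As $\phi$ is even with nonnegative coefficients, $|\tau|\le|\alpha|\rho\phi''(\alpha)\le3|\alpha|$. Hence $|\alpha|\ge\alpha_0/6$ and $\rho\phi''(\alpha)\ge c\rho\alpha_0^{k-2}>3$, again a contradiction.
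\end{proof}

\emph{Part (b).} Take $e=e_1$. With probability $1/2-o(1)$ we have $1/(\sqrt d\log d)\le\alpha_0\le1/2$. The bound on $n$ then gives $\rho\alpha_0^{k-2}\ge\log d$, and Lemma~\ref{lem:anchor} applies.

\emph{Part (a), $k$ odd.} Take $e=\hat e/\varsigma$. Now $2l=k-1$, and as in the quadratic case $\E\hat e=g_k\ws$. The covariance of one summand has operator norm $O(D^l)$. Its trace is $\Theta(dD^l)$, because $(s-D)/\sqrt{2D}$ converges to a standard Gaussian independent of $y$. The fourth moment of the norm of a summand is $O(d^2D^{2l})$. Hence
\[
\varsigma^2=g_k^2+\Theta(dD^l/n),\qquad\mathrm{Var}\|\hat e-\E\hat e\|^2=o(\varsigma^4),\qquad\mathrm{Var}(\hat e\cdot\ws)=O(D^l/n).
\]
The last quantity is $o(1)$, since $D\le2d^2$ and $n\ge dD^{l-1/2}\log^Cd$. By Chebyshev's inequality, with probability $1-o(1)$ we have $\|e\|=1+o(1)$ and
\[
\alpha_0\ge c\min\big(1,\sqrt{n/(dD^l)}\big)\ge D^{-1/4}\ge\tfrac12d^{-1/2}.
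\]
Since $\rho\ge D^{(k-2)/4}\log d$, Lemma~\ref{lem:anchor} applies. This completes the proof of Theorem~\ref{thm:benign}. \qed

\section{Additional Technical Lemmas}

The first lemma bounds the cost of restoring one dimension.

\begin{lemma}\label{lem:thicken}
Let $E$ have dimension $d'\in[d/2,d]$, and let $r\le d/4$. Let $f>0$ on $\St(E)$, with $\log f$ $\Lambda'$-Lipschitz, and set $\delta=e^{-\iota}=1/(d+d\Lambda')$. For a unit vector $\nu\in E$, let $Z(\nu)$ be the Haar average of $f$ over $\St(E\cap\nu^\perp)$. Let $\mathcal C\ni\nu$ be a spherical cap in $E$ of angular radius at least $\delta$, possibly the whole sphere. Let $\mathcal B$ be the set of frames orthogonal to some point of $\mathcal C$. Then
\[
Z(\nu)\le e^{2r\iota}\int_{\mathcal B}f\,dU,
\]
where $dU$ is the Haar measure on $\St(E)$.
\end{lemma}
\begin{proof}
Choose a cap $\mathcal C'\subseteq\mathcal C$ of radius $\delta$ that contains $\nu$. For $\nu'\in\mathcal C'$, a rotation within $2\delta$ of the identity takes $\nu$ to $\nu'$, so $Z(\nu)\le2Z(\nu')$. Let $U$ be Haar and let $\nu'$ be uniform among unit vectors orthogonal to $U$. Then
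\[
Z(\nu)\le2\,\E[f(U)\mid\nu'\in\mathcal C']=2\,\E\Big[f(U)\,\frac{\P(\nu'\in\mathcal C'\mid U)}{\P(\nu'\in\mathcal C')}\Big].
\]
The ratio vanishes for $U\notin\mathcal B$. A subspace meets $\mathcal C'$ in a cap of radius at most $\delta$, so the ratio is always at most
\[
\frac{\int_0^\delta\sin^{d'-r-2}}{\int_0^\delta\sin^{d'-2}}\cdot\frac{\int_0^\pi\sin^{d'-2}}{\int_0^\pi\sin^{d'-r-2}}\le\frac{2(d'-1)}{d'-r-1}\,\delta^{-r}\le6\delta^{-r}.
\]
Finally, $12\delta^{-r}\le e^{2r\iota}$.
\end{proof}

\begin{lemma}\label{lem:beta}
For a Haar frame with $r\le d/4$, $\E e^{d\alpha^2/2}\le d^r$.
\end{lemma}
\begin{proof}
We have $\alpha^2\sim\mathrm{Beta}(\frac r2,\frac{d-r}2)$ and $e^{d\alpha^2/2}\le e^{(r+1)/2}(1-\alpha^2)^{-(d-r-1)/2}$. The claim follows from
\[
\E(1-\alpha^2)^{-(d-r-1)/2}=\frac{\Gamma(\frac12)\Gamma(\frac d2)}{\Gamma(\frac{r+1}2)\Gamma(\frac{d-r}2)}\le2(d/2)^{r/2}.\qedhere
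\]
\end{proof}

\begin{lemma}\label{lem:binary}
If $k\ge3$ and $R\le2$, then Assumption~\ref{ass:tail} holds with $\kappa=0.94$.
\end{lemma}
\begin{proof}
Let $u=t^2$ and $J=e^{-u/2}\,\E[e^{tz}\mid y]=\int R(t+z,y)\varphi(z)\,dz$. We must show that $J\le e^{0.47u}$. For $u\ge1.5$ this follows from $J\le2$. For $u\le1.5$, expand $J=1+\sum_{j\ge3}\E[He_j(z)\mid y]\,t^j/j!$. Since $|R-1|\le1$, Parseval's identity and Cauchy--Schwarz give
\[
J\le1+\Big(\sum_{j\ge3}\frac{u^j}{j!}\Big)^{1/2}\le1+0.51u^{3/2}\le1+0.47u+0.11u^2\le e^{0.47u}.
\]
After dividing the nonconstant terms by $u^{3/2}$, the two middle inequalities reduce by monotonicity to the case $u=1.5$, where they hold.
\end{proof}

\end{document}
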